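# Non-Smooth Non-Convex Stochastic Optimization: Compression at an Additive Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

The best known method for finding a $(\delta,\epsilon)$-stationary point through an $\omega$-contractive compressor uses $O(\omega^{-1}\epsilon^{-3}\delta^{-1})$ stochastic gradients and as many compressed messages. We remove $\omega$ from the leading term. For Rand-K, and for every deterministic compressor on $\mathbb R^d$ with $\omega\ge 1/d$, our method uses the optimal $O(\epsilon^{-3}\delta^{-1})$ gradients and $O(\epsilon^{-3}\delta^{-1}+\omega^{-1}\epsilon^{-3/2}\delta^{-1})$ messages. This is a special case of a bound that holds for every contractive compressor and is never of larger order than the earlier one. The method transmits each query point with an error whose law is *exactly* a fixed smoothing distribution. A second momentum term makes the query points predictable, and hence cheap to transmit. Our guarantees hold with high probability under second-moment assumptions, and the confidence level enters additively. We also give rotation-free methods for signs and Top-K, and extensions to zeroth-order oracles and bidirectional compression.

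## 1 Introduction

Consider the problem

$$\min_{x\in\mathbb R^d} f(x), \tag{1}$$

where $f$ is Lipschitz, possibly neither smooth nor convex, and accessible through stochastic gradients. Without compression, the online-to-non-convex (O2NC) conversion finds a $(\delta,\epsilon)$-stationary point with $O(\epsilon^{-3}\delta^{-1})$ queries, the best possible dimension-free rate (Cutkosky et al., 2023).

Anonymous (2027) studied (1) when gradient information must pass through an $\omega$-contractive compressor. Their method, C-O2NC, sends one message per query and needs $O(\omega^{-1}\epsilon^{-3}\delta^{-1})$ of each. For the scaled sign compressor this is $O(d\epsilon^{-3}\delta^{-1})$. For Top-K and Rand-K, where $\omega=K/d$, the extra iterations cancel the entire saving in message length. Their guarantees hold in expectation, and they leave high-probability bounds open. We ask *whether messages can be shortened without increasing their number or the number of queries*.

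We show that they can. Error feedback delays gradient information by about $1/\omega$ steps, and the regret analysis pays for this delay at every step. We instead let the sender maintain an uncompressed iterate $y_t$, and arrange for the receiver to decode $y_t+\zeta_t$. The error $\zeta_t$ has a fixed law and is independent of the past. A gradient at the decoded point is then an unbiased gradient of a smoothed objective at $y_t$, with no delay.

Two ingredients make this inexpensive. First, any compressor can produce such an error exactly. The cost depends on the squared distance from $y_t$ to a shared forecast, measured in units of $\delta$. Second, a method with two momentum time scales can be forecast $k$ steps ahead with mean squared error $O(\delta^2k^3\epsilon^6)$. Refreshing the forecast every $k\approx\epsilon^{-3/2}$ steps balances the two costs.

The table compares message counts at constant confidence. Our query count is $O(\epsilon^{-3}\delta^{-1})$ throughout, whereas the earlier query count equals the earlier message count. The second and last rows assume $\omega\ge1/d$, and the last row omits terms in $\log^2 n$ of lower order in $\epsilon$ and $\delta$.

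| Compressor | Anonymous (2027) | This paper |
|---|---|---|
| Any contractive | $\omega^{-1}\epsilon^{-3}\delta^{-1}$ | $\Lambda\epsilon^{-3}\delta^{-1}$, with $\Lambda\le\omega^{-1}$ |
| Deterministic, or Rand-K | $\omega^{-1}\epsilon^{-3}\delta^{-1}$ | $(\epsilon^{-3}+\omega^{-1}\epsilon^{-3/2})\delta^{-1}$ |
| Signs, no rotation | $d\epsilon^{-3}\delta^{-1}$ | $(\epsilon^{-3}+\sqrt d\,\epsilon^{-1})\delta^{-1}$ |
| Top-K, no rotation | $\omega^{-1}\epsilon^{-3}\delta^{-1}$ | $(\epsilon^{-3}+\omega^{-1}\epsilon^{-9/5})\delta^{-1}$ |
| Deterministic or Rand-K, $n$ workers | $\omega^{-1}\epsilon^{-3}\delta^{-1}$ | $(\epsilon^{-3}+\omega^{-1}\epsilon^{-2})\delta^{-1}$ |

## 2 Related Work

Error feedback originates in Seide et al. (2014), and Karimireddy et al. (2019) analyze it for the scaled sign. Huang et al. (2022) compress a residual repeatedly, a procedure known as FCC. Yang et al. (2026) show that the optimal regret under contractive compression is $\Theta(\sqrt{T/\omega})$. Their lower bound uses an erasure compressor, which sends the whole vector with probability $\omega$ and nothing otherwise. Our parameter $\Lambda$ distinguishes this compressor from those that convey a little in every message.

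For non-smooth non-convex objectives, Zhang et al. (2020) give the first finite-time guarantees for $(\delta,\epsilon)$-stationarity. Kornowski (2026) proves an $\Omega(\epsilon^{-3}\delta^{-1})$ lower bound for zero-respecting methods even with exact gradients. Kornowski & Shamir (2024) obtain $O(d\epsilon^{-3}\delta^{-1})$ with function values, and Liu et al. (2024) use clipping to obtain high-probability bounds without compression.

Two works are closest to ours. Anonymous (2027) gives the bounds that we improve. Hegazy et al. (2024), building on Philippenko & Dieuleveut (2021), observe that compressing a model with an exact error law implements randomized smoothing. That principle is theirs. We realize it with a black-box compressor and combine it with a predictable optimizer. Appendix A credits the remaining tools.

## 3 Technical Background

**Notation.** We write $\|\cdot\|$ for the Euclidean norm and $\mathbb B(x,r)$ for a closed ball. The map $\mathrm{clip}_B$ is the projection onto $\mathbb B(0,B)$. For a finite sequence $a$, let $[a]$ be the root mean square of its norms. Thus $[a]^2=\frac1M\sum_{t=1}^M\|a_t\|^2$ for a sequence indexed by iterations. In all theorems, $O(\cdot)$ hides only absolute constants.

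**Assumption 1.** The function $f$ is Lipschitz and $f(x_0)-\inf f\le\Delta$.

**Assumption 2.** For almost every $x$, the oracle satisfies $\mathbb E\nabla f(x;\xi)=\nabla f(x)$ and $\mathbb E\|\nabla f(x;\xi)\|^2\le G^2$. In particular, $f$ is $G$-Lipschitz.

**Assumption 3.** The compressor satisfies $\mathbb E\|\mathcal C(x)-x\|^2\le(1-\omega)\|x\|^2$ for all $x$, where $\omega\in(0,1]$. Each call uses fresh randomness.

Throughout, $d\ge4$, $0<\epsilon\le G$ and $0<\delta\le\Delta/G$. The last condition can be met by enlarging $\Delta$.

**Definition 1.** Let $\partial_\delta f(x)$ be the convex hull of the Clarke subdifferentials of $f$ on $\mathbb B(x,\delta)$. This set is compact. Put $\|\nabla f(x)\|_\delta=\min\{\|g\|:g\in\partial_\delta f(x)\}$. A point is $(\delta,\epsilon)$-stationary if $\|\nabla f(x)\|_\delta\le\epsilon$.

**Communication model.** A sender sees the oracle answers and has uncompressed memory. A receiver must determine every query point from the messages and shared randomness. C-O2NC has this form, with its error vector as the sender's memory. A *message* is one compressor output together with at most three real scalars, which we use only as linear coefficients. Theorems 2 and 5 need no such scalars. Queries alone could be saved by sending many messages per query, so we always bound both counts.

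## 4 Main Results

We first analyze an optimizer that tolerates any transmission error with a fixed law. We then implement the transmission with signs and with general compressors.

### 4.1 First-Order Optimization

Given $\ell\ge1$, set

$$T=\Big(\frac{16G}{\epsilon}\Big)^2,\qquad \eta=\frac{\delta}{16GT^{3/2}},\qquad B=G\sqrt T .$$

Fix an integer $1\le k\le T$. Let $M$ be the least multiple of $k$ that is at least $\max\{32\Delta T^{3/2}/(G\delta),\,100T\ell^2\}$. Then

$$M=O\Big(\frac{\Delta G^2}{\delta\epsilon^3}+\frac{G^2\ell^2}{\epsilon^2}\Big). \tag{2}$$

**Algorithm 1 (two-scale O2NC).** Start from $h_0=x_0$ and $m_1=p_1=0$. For $t=1,\dots,M$:

1. Set $w_t=-\eta(m_t+p_t)$ and $h_t=h_{t-1}+w_t$.
2. Draw a shared $r_t\sim\mathrm{Unif}[0,1]$ and set $y_t=h_{t-1}+r_tw_t$.
3. Transmit $y_t$. Let $x_t$ be the decoded point.
4. Set $g_t=\mathrm{clip}_B(\nabla f(x_t;\xi_t))$.
5. Set $m_{t+1}=\dfrac{m_t+g_t}{1+1/T}$ and $p_{t+1}=\dfrac{p_t+g_t}{1+1/k}$.

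Return a uniformly random $x_t$.

**Definition 2.** The transmission is *exactly smoothing* if the conditional law of $x_t-y_t$, given the earlier iterations and $r_t$, is one fixed distribution with a density supported in $\mathbb B(0,\delta/4)$.

**Theorem 1.** *Suppose Assumptions 1 and 2 hold and the transmission is exactly smoothing. With probability at least $1-e^{-\ell}$,*

$$\frac1M\sum_{t=1}^M\|\nabla f(x_t)\|_\delta\le\epsilon \tag{3}$$

*and*

$$[m]\le G\sqrt{8T},\qquad [p]\le G\sqrt{8k},\qquad [w]\le\frac{\delta}{4T}. \tag{4}$$

The fast momentum $p_t$ is included for the sake of (4). A sum of $k$ consecutive gradients could have size $kG$. Including $p_t$ in the step forces its typical size down to $\sqrt kG$, since otherwise the objective would fall by more than the initial gap allows.

For signs, we use subtractive dithering. Let $\gamma=\delta/(4\sqrt d)$, draw a shared $u_t\sim\mathrm{Unif}[-\gamma,\gamma]^d$, and define

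$$Q_t(y)=x_0+2\gamma\,\mathrm{round}\Big(\frac{y-x_0-u_t}{2\gamma}\Big),\qquad x_t=Q_t(y_t)+u_t . \tag{5}$$

The receiver holds a point $z$, initially $x_0$. In iteration $t$, the sender transmits $\mathrm{sign}(Q_t(y_t)-z)$, with $\mathrm{sign}(0)=1$. Both sides add $\gamma$ times this vector to $z$, and they repeat until $z=Q_t(y_t)$.

In the rest of Section 4, fix $\alpha\in(0,1)$ and take $\ell=\log(3/\alpha)$.

**Theorem 2.** *Under Assumptions 1 and 2, with $k=1$, this method makes $M$ queries. With probability at least $1-\alpha$, it satisfies (3) and sends at most $M(4+\sqrt d/T)$ sign vectors.*

**Remark 1.** At constant confidence the count is $O\big(\frac{\Delta G^2}{\delta\epsilon^3}+\frac{\sqrt d\,\Delta}{\delta\epsilon}\big)$. The factor $d$ in Theorem 2 of Anonymous (2027) becomes an additive $\sqrt d$ term.

### 4.2 Zeroth-Order Optimization

Our message counts do not depend on how a gradient estimate is obtained. Function values can therefore be batched at no cost in communication.

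**Theorem 3.** *Suppose Assumption 1 holds and $f(x)=\mathbb Ef(x;\xi)$, where $f(\cdot;\xi)$ is $L(\xi)$-Lipschitz and $\mathbb EL(\xi)^2\le L_0^2$. Let $\epsilon\le L_0$ and $\delta\le\Delta/L_0$. Then Theorem 2, and Theorems 4–6 below, hold up to absolute constants with $G=7L_0$ and with each gradient query replaced by $2d$ function values. For Theorem 6, the oracle hypothesis is imposed on every worker.*

**Remark 2.** The query count is $O(d\epsilon^{-3}\delta^{-1})$ for every compressor. Theorem 5 of Anonymous (2027) uses $O(\max\{d,\omega^{-1}\}\epsilon^{-3}\delta^{-1})$ queries and as many messages.

### 4.3 General Compressors

For $u$ uniform on the unit sphere, define the *gain* $X$ and the *overhead* $\Lambda$ by

$$X=\frac{\langle\mathcal C(u),u\rangle^2}{\|\mathcal C(u)\|^2},\qquad \Lambda(s)=\frac{s}{\mathbb E\min\{X,s\}}\quad(0<s\le1),$$

with $X=0$ when $\mathcal C(u)=0$.

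**Lemma 1.** *Under Assumption 3, $\Lambda(s)\le1/\omega$. If $\mathcal C$ is deterministic or Rand-K, then $\Lambda(s)\le3+s/\omega$. For the scaled sign, $\Lambda(s)\le\pi/2$.*

Our first subroutine is FCC with random rotations and a stopping rule.

**Algorithm 2: $\mathrm{Send}(v,a)$.** Set $e=v$. While $\|e\|^2>\exp(-a)\|v\|^2$:

1. Draw a shared Haar orthogonal matrix $U$ and transmit $\mathcal C(Ue/\|e\|)$. Let $c$ be $U^\top$ times this output.
2. Transmit $\lambda=\langle e,c\rangle/\|c\|^2$, with $\lambda=0$ if $c=0$. Set $e\leftarrow e-\lambda c$.

Return $v-e$, which the receiver knows as the sum of the vectors $\lambda c$.

The error of Send has a law that depends on $v$ and on the compressor. The next subroutine removes this dependence. It rests on one observation: a vector whose law is invariant under rotations about an axis is determined in distribution by its norm and its component along that axis.

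**Algorithm 3: $\mathrm{Smooth}(v,\rho)$.**

1. Let $\theta=v/\|v\|$, or a fixed unit vector if $v=0$. Privately draw $\psi\sim\mathrm{Unif}\,\mathbb B(0,1)$ and put $u=v+\rho\psi$.
2. Let $u_\perp$ be the component of $u$ orthogonal to $\theta$. Set $a=\log(\|u\|^2/\|u_\perp\|^2)$ and $c=\mathrm{Send}(\theta,a)$.
3. Draw a shared standard Gaussian vector $\phi$. Transmit the lexicographically least pair $(\lambda_1,\lambda_2)$ such that $o=\lambda_1c+\lambda_2\phi$ satisfies $\|o\|=\|u\|$ and $\langle o,\theta\rangle=\langle u,\theta\rangle$. Return $o$.

**Lemma 2.** *For every $v$ and $\rho>0$, Algorithm 3 is almost surely well defined, and $o-v$ is uniform on $\mathbb B(0,\rho)$. Moreover,*

$$\mathbb E\exp(a)\le1+\frac{4\|v\|^2}{\rho^2}+\frac4d .$$

Smooth is thus cheap when $\|v\|\ll\rho$. To make its input small, we subtract a forecast.

Put $J=M/k$. Define the *anchors* $A_j=h_{jk}$ for $0\le j<J$, and $A_{-1}=x_0$. Their *encoding* $z$ is given by $z_{-1}=z_0=x_0$ and

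$$z_j=2z_{j-1}-z_{j-2}+\mathrm{Send}(A_j-2z_{j-1}+z_{j-2},\ \log16). \tag{6}$$

This call is made just before iteration $jk+1$. For $jk<t\le(j+1)k$, the forecast and the query point are

$$\Phi_t(z)=z_j+\frac{t-1+r_t-jk}{k}(z_j-z_{j-1}),\qquad x_t=\Phi_t(z)+\mathrm{Smooth}\big(y_t-\Phi_t(z),\ \delta/4\big). \tag{7}$$

**Theorem 4 (main result).** *Under Assumptions 1–3, run Algorithm 1 with (6), (7) and $k=\lfloor T^{3/4}\rfloor$. It makes $M$ queries. With probability at least $1-\alpha$, it satisfies (3) and sends*

$$O\big(M\,\Lambda(s)\big)\ \text{ messages},\qquad s=\max\{(\epsilon/G)^{3/2},\,1/d\}.$$

**Corollary 1.** *Suppose also that $\mathcal C$ is deterministic or Rand-K, and that $\omega\ge1/d$. There is a method whose output satisfies $\mathbb E\|\nabla f(x)\|_\delta\le\epsilon$, and which always uses at most $O(\Delta G^2\epsilon^{-3}\delta^{-1})$ queries and*

$$O\Big(\frac{\Delta G^2}{\delta\epsilon^3}+\frac{\Delta\sqrt G}{\omega\,\delta\,\epsilon^{3/2}}\Big)\ \text{ messages}.$$

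**Remark 3.** Compared with Theorem 4 of Anonymous (2027), Corollary 1 saves a factor $\omega^{-1}$ in queries and $\min\{\omega^{-1},(G/\epsilon)^{3/2}\}$ in messages. Keeping a fraction $(\epsilon/G)^{3/2}$ of the coordinates in each message already attains the uncompressed rate. Since $\Lambda\le1/\omega$, Theorem 4 also answers their high-probability question for every contractive compressor. Its algorithm does not need to know $\omega$.

Dense rotations are costly, and for Top-K they can be avoided. Send each anchor exactly, using $\lceil d/K\rceil$ messages. Define $x_t$ by (5). The receiver can compute $Q_t(\Phi_t(A))$, so it needs only the sparse vector $Q_t(y_t)-Q_t(\Phi_t(A))$. Send this vector exactly by applying Top-K to successive residuals.

**Theorem 5.** *Under Assumptions 1 and 2, with $k=\lfloor T^{3/5}\rfloor$, this method makes $M$ queries. With probability at least $1-\alpha$, it satisfies (3) and sends $O\big(M\big(1+\frac dK(\epsilon/G)^{6/5}\big)\big)$ Top-K messages.*

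## 5 Extension to Distributed Optimization

Now let $f=\frac1n\sum_{i=1}^nf^i$, where worker $i$ has an oracle for $f^i$. We assume no similarity between the $f^i$. There are $n$ uplinks and one broadcast downlink, and all of them are compressed.

No party sees the averaged gradient. After clipping, however, Algorithm 1 is linear in the gradients. Each worker can therefore run it on its own clipped gradients, taken at the common points $x_t$ and with the common $r_t$. This gives local sequences $y^i_t$ and $A^i_j$, whose averages are the global ones.

**Algorithm 4.** Set $k=\lfloor\sqrt T\rfloor$, $\rho_1=\delta T^{-1/4}/8$ and $\rho_2=\delta/8$. All subroutine calls use independent randomness.

1. At the start of each block, worker $i$ encodes its anchor $A^i_j$ by (6), giving $z^i_j$. The server encodes the sequence $\bar z_j=\frac1n\sum_iz^i_j$ by (6) on the downlink, giving $z_j$.
2. In iteration $t$, worker $i$ conveys $\tilde y^i_t=\Phi_t(z^i)+\mathrm{Smooth}(y^i_t-\Phi_t(z^i),\rho_1)$ to the server.
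3. The server forms $\tilde y_t=\frac1n\sum_i\tilde y^i_t$ and conveys $x_t=\Phi_t(z)+\mathrm{Smooth}(\tilde y_t-\Phi_t(z),\rho_2)$ to all workers.
4. Worker $i$ updates its momenta with $g^i_t=\mathrm{clip}_B(\nabla f^i(x_t;\xi^i_t))$.

**Theorem 6.** *Suppose Assumption 1 holds for $f$, each $f^i$ is Lipschitz and satisfies Assumption 2, and Assumption 3 holds. Take $\ell=\log(3(n+1)/\alpha)$. Each worker makes $M$ queries. With probability at least $1-\alpha$, (3) holds and every link carries $O(M\Lambda(s))$ messages, where $s=\max\{\epsilon/G,1/d\}$.*

**Remark 4.** For the compressors of Corollary 1, and when $\ell^2\le\Delta/(\delta\epsilon)$, the count per link is $O\big(\frac{\Delta G^2}{\delta\epsilon^3}+\frac{\Delta G}{\omega\delta\epsilon^2}\big)$. This improves the message count in Theorem 6 of Anonymous (2027) by a factor $\min\{\omega^{-1},G/\epsilon\}$.

## 6 Conclusion

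Goldstein stationarity tolerates independent perturbations of the query points of size comparable to $\delta$. We use this tolerance to absorb compression error, and we use two momentum scales to limit the new information in each query point. For deterministic compressors and Rand-K, compression then affects only a lower-order term.

## A Additional Discussions on Related Work

**Borrowed tools.** The random interpolation in Algorithm 1 is from Cutkosky et al. (2023), and linear momentum within O2NC is from Zhang & Cutkosky (2024). Lucas et al. (2019) add momenta with different time scales to damp oscillations. Subtractive dithering goes back to Roberts (1962), and (6) is classical predictive coding. The sparsity behind Theorem 5 is the random-grid coupling of Kalai & Vempala (2005). Random rotations are used for sign compression by Vargaftik et al. (2021) and for Gaussian channel simulation by Kobus et al. (2024).

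**Messages of $O(d)$ bits.** Unbiased quantizers with $O(d)$ bits and constant relative variance are known (Alistarh et al., 2017; Vargaftik et al., 2021). Inserting one into O2NC already removes the factor $d$, and we do not claim that observation. Theorem 2 differs in using only fixed-size sign steps in the original coordinates. Theorems 4–6 go further, to messages that contain a vanishing fraction of the coordinates.

**Other recent work.** Yu et al. (2026) analyze stochastic signs under coordinate-wise gradient bounds and an $\ell_{1,\infty}$ criterion. Wan et al. (2026) obtain dimension-free decentralized rates without compression. The preprint arXiv:2612.32490 uses a double-momentum method to address the compression factor in the leading term of distributed SGD with unbiased compressors.

## B Limitations and Future Work

We do not prove that the compression terms are optimal. For the erasure compressor, $\Lambda=1/\omega$, so we improve the query count and the confidence guarantee but not the message count. Theorem 6 has a weaker exponent than Theorem 4, and it counts messages per link rather than synchronous rounds.

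Theorems 4 and 6 use dense shared rotations and treat scalar coefficients as exact reals, as is customary for the scale of the scaled sign. All our methods need $G$ and $\Delta$. We report no experiments.

## C Proof of Theorems

Except in C.3, we divide $f$, $\Delta$ and $\epsilon$ by $G$, so that $G=1$. This leaves the iterates unchanged. We write $\mathbb E_t$ for expectation given the iterations before $t$.

We use two standard inequalities.

- **Freedman's inequality** (Freedman, 1975). Suppose martingale differences are at most $R$ and their conditional variances sum to at most $v$. Then their sum is at least $x>0$ with probability at most $\exp(-x^2/(2v+2Rx/3))$.
- **Exponential bound.** Suppose $c_t$ is determined before $Y_t$ is drawn, and the conditional mean of $\exp(Y_t)$ is at most $\exp(c_t)$. Then $\mathbb E\exp(\sum_t(Y_t-c_t))\le1$, so Markov's inequality gives

$$\Pr\Big(\sum_tY_t>\sum_tc_t+\ell\Big)\le e^{-\ell}. \tag{8}$$

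### C.1 Proof of Theorem 1

Let $\zeta$ have the law in Definition 2, and let $F(y)=\mathbb Ef(y+\zeta)$. Since $\zeta$ has a density, $F$ is continuously differentiable and $\nabla F(y)=\mathbb E\nabla f(y+\zeta)$. Also $F(x_0)-\inf F\le\Delta+\delta/4\le2\Delta$. Define

$$\bar g_t=\mathbb E_t\nabla f(x_t;\xi_t)=\int_0^1\nabla F(h_{t-1}+rw_t)\,dr .$$

Then $\|\bar g_t\|\le1$ and $\langle\bar g_t,w_t\rangle=F(h_t)-F(h_{t-1})$. Because $(x-B)_+\le x^2/(4B)$, clipping gives

$$\|g_t\|\le\sqrt T,\qquad \mathbb E_t\|g_t\|^2\le1,\qquad \|\mathbb E_tg_t-\bar g_t\|\le\frac1{4\sqrt T}. \tag{9}$$

The proof uses no other property of $g_t$.

**Step 1: an energy inequality.** Let $q_1=0$ and $q_{t+1}=(q_t+g_t-\bar g_t)/(1+1/T)$. Put $b_t=m_t+p_t+q_t$ and

$$\mathcal E_t=\frac{\|m_{t+1}\|^2+\|p_{t+1}\|^2+\|q_{t+1}\|^2}{2}+\sum_{j=1}^{t+1}\Big(\frac{\|m_j\|^2+\|q_j\|^2}{T}+\frac{\|p_j\|^2}{k}\Big).$$

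By Cauchy–Schwarz and $k\le T$,

$$\|b_t\|^2\le6\mathcal E_{t-1},\qquad \sum_{j\le t}\|b_j\|^2\le3T\mathcal E_{t-1}. \tag{10}$$

Squaring the recursion for $m$ gives

$$\Big(\frac12+\frac1T\Big)\|m_{j+1}\|^2\le\frac12\|m_j\|^2+\langle m_j,g_j\rangle+\frac12\|g_j\|^2 .$$

The analogous inequalities hold for $p$ and $q$. Sum all three over $j\le t$, and use $\frac12\|g_j-\bar g_j\|^2\le\|g_j\|^2+1$ together with

$$\sum_{j\le t}\langle m_j+p_j,\bar g_j\rangle=\frac{F(h_0)-F(h_t)}{\eta}\le\frac{2\Delta}\eta\le M .$$

For $t\le M$ this yields

$$\mathcal E_t\le2M+\sum_{j\le t}\big(\langle b_j,g_j-\bar g_j\rangle+2\|g_j\|^2\big). \tag{11}$$

**Step 2: concentration.** Let $\tau$ be the first $t\le M$ with $\mathcal E_t>8M$, and let $\tau=M$ if there is none. Consider the martingale differences

$$Z_j=\mathbf 1\{j\le\tau\}\Big(\langle b_j,g_j-\mathbb E_jg_j\rangle+2\|g_j\|^2-2\mathbb E_j\|g_j\|^2\Big).$$

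By (10), $\sum_{j\le\tau}\|b_j\|^2\le24TM$. Hence the bias in (9) contributes at most $\sqrt{24TM^2}/(4\sqrt T)\le1.25M$ to (11), and

$$\mathcal E_\tau\le5.25M+\sum_jZ_j .$$

By (9) and (10), $Z_j\le2\sqrt{48MT}+2T\le16\sqrt{MT}$. The conditional variances sum to at most $\sum_{j\le\tau}(2\|b_j\|^2+8T)\le56TM$. Put $\kappa=\sqrt{M/T}\ge10\ell$. Freedman's inequality gives

$$\Pr\Big(\sum_jZ_j\ge2M\Big)\le\exp\Big(-\frac{4\kappa^2}{112+64\kappa/3}\Big)\le e^{-\kappa/10}\le e^{-\ell}.$$

Outside this event $\mathcal E_\tau<8M$, so the threshold is never crossed and $\mathcal E_M\le8M$. This gives the first two bounds in (4). The third follows from $\|m_t+p_t\|^2\le2T(\|m_t\|^2/T+\|p_t\|^2/k)$, which yields $[w]\le4\eta\sqrt T=\delta/(4T)$.

**Step 3: stationarity.** Fix a trajectory with $\mathcal E_M\le8M$, and let $\mu_t=m_t-q_t$. Then $\mu_1=0$ and

$$\bar g_t=\mu_{t+1}-\mu_t+\frac{\mu_{t+1}}T,\qquad \sum_{t\le M+1}\|\mu_t\|^2\le16TM,\qquad \|\mu_{M+1}\|^2\le32M. \tag{12}$$

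By induction, $\|m_t\|\le T\sqrt T$ and $\|p_t\|\le k\sqrt T$. Hence $\|w_t\|\le\delta/8$.

For $\sigma\in[0,1)$, partition the iterations into intervals according to the value of

$$\Big\lfloor\sigma+\frac4\delta\sum_{j\le t}\|w_j\|\Big\rfloor .$$

If $t$ and $t'$ lie in one interval $I$, then $\|h_t-h_{t'}\|\le\delta/4$. The point $x_t$ is within $3\delta/8$ of $h_t$. The vector $\bar g_{t'}$ is an average of gradients of $f$ at points within $3\delta/8$ of $h_{t'}$. Therefore $\bar g_{t'}\in\partial_\delta f(x_t)$, and convexity gives

$$\sum_{t\in I}\|\nabla f(x_t)\|_\delta\le\Big\|\sum_{t\in I}\bar g_t\Big\| .$$

For uniform $\sigma$, an interval starts at a given $t\ge2$ with probability at most $4\|w_t\|/\delta$. Telescope (12) on each interval, sum over the intervals, and average over $\sigma$. This gives

$$\sum_{t=1}^M\|\nabla f(x_t)\|_\delta\le\frac8\delta\sum_{t=1}^M\|w_t\|\|\mu_t\|+\|\mu_{M+1}\|+\frac1T\sum_{t=1}^M\|\mu_{t+1}\| .$$

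By Cauchy–Schwarz, (4) and (12), the right side is at most

$$\frac{8M}{\sqrt T}+\sqrt{32M}+\frac{4M}{\sqrt T}\le\frac{13M}{\sqrt T}\le M\epsilon .\qquad\blacksquare$$

### C.2 Proof of Theorem 2

Given $y_t$, the coordinates of $(y_t-x_0-u_t)/(2\gamma)$ are independent and uniform on intervals of length one. Their rounding errors are therefore independent and uniform on $[-\frac12,\frac12]$. Thus $x_t-y_t$ is uniform on $[-\gamma,\gamma]^d\subset\mathbb B(0,\delta/4)$, and Theorem 1 applies.

Put $y_0=Q_0(y_0)=x_0$. Every coordinate of $Q_t(y_t)-Q_{t-1}(y_{t-1})$ is an even multiple of $\gamma$. A coordinate of $z$ that reaches its target early returns to it every two steps. Since $\|Q_t(y_t)-y_t\|_\infty\le2\gamma$, iteration $t$ uses

$$\|Q_t(y_t)-Q_{t-1}(y_{t-1})\|_\infty/\gamma\le4+\|y_t-y_{t-1}\|/\gamma$$

messages. The points $y_t$ lie in order on the polygon through the $h_t$. By (4), $\sum_t\|y_t-y_{t-1}\|\le\sum_t\|w_t\|\le M\delta/(4T)$. Summing over $t$ proves the claim. $\blacksquare$

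### C.3 Proof of Theorem 3

Let $\rho=\delta/2$, and let $f_\rho(x)$ be the average of $f$ on $\mathbb B(x,\rho)$. For $u$ uniform on the unit sphere, the estimator

$$\frac d{2\rho}\big(f(x+\rho u;\xi)-f(x-\rho u;\xi)\big)u$$

has mean $\nabla f_\rho(x)$ and second moment at most $16\sqrt{2\pi}\,dL_0^2$ (Lin et al., 2022). The average of $d$ independent copies, with shared directions, has second moment at most $(16\sqrt{2\pi}+1)L_0^2\le(7L_0)^2$.

The initial gap of $f_\rho$ is at most $\Delta+L_0\rho\le4\Delta$, and $\delta/2\le4\Delta/(7L_0)$. We may therefore apply each first-order theorem to $f_\rho$ with radius $\delta/2$, gap $4\Delta$ and $G=7L_0$. In the distributed case, $f_\rho=\frac1n\sum_if^i_\rho$. Finally, $\partial_{\delta/2}f_{\delta/2}(x)\subseteq\partial_\delta f(x)$ (Kornowski & Shamir, 2024, Lemma 4). $\blacksquare$

### C.4 Proof of Lemmas 1 and 2

**Lemma 1.** We have $1-X=\min_\lambda\|u-\lambda\mathcal C(u)\|^2\le\|u-\mathcal C(u)\|^2$, so $\mathbb EX\ge\omega$. Since $\min\{X,s\}\ge sX$, it follows that $\Lambda(s)\le1/\mathbb EX\le1/\omega$. A deterministic compressor has $X\ge\omega$ always, so $\Lambda(s)\le\max\{1,s/\omega\}$.

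In general, $X^2\le\min\{X,s\}\,(X+X^2/s)$. Cauchy–Schwarz then gives

$$\Lambda(s)\le\frac{s}{\mathbb EX}+\frac{\mathbb EX^2}{(\mathbb EX)^2}.$$

For Rand-K, $X$ is the sum of $K$ squared coordinates of $u$. Hence $\mathbb EX=K/d$ and $\mathbb EX^2=\frac{K(K+2)}{d(d+2)}\le3(K/d)^2$.

For the scaled sign, $X=\|u\|_1^2/d$. Write a standard Gaussian vector as $\phi=\|\phi\|u$, with independent factors. Then $\mathbb EX=\mathbb E\|\phi\|_1^2/d^2\ge2/\pi$. $\blacksquare$

We next record a property of Send. Given everything before a message, $Ue/\|e\|$ is uniform on the sphere. Each message therefore multiplies $\|e\|^2$ by $1-X'$, where $X'$ is a fresh independent copy of $X$. Since $\mathbb EX>0$, Send terminates almost surely.

**Lemma 2.** *Existence.* Almost surely $0<a<\infty$. Then $\|\theta-c\|^2\le\exp(-a)<1$, so $c\ne0$, and $c,\phi$ almost surely span a plane. Let $P$ be the projection onto this plane. We have

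$$\|P\theta\|^2\ge1-\|\theta-c\|^2\ge1-\exp(-a)=\frac{\langle u,\theta\rangle^2}{\|u\|^2}>0 .$$

On the circle of radius $\|u\|$ in the plane, $\langle\cdot,\theta\rangle$ takes every value of magnitude at most $\|u\|\|P\theta\|$, each at most twice. So step 3 has one or two solutions.

*Distribution.* Condition on $\|u\|$ and $\langle u,\theta\rangle$, which determine $a$. Let $O$ be an orthogonal map fixing $\theta$. Replace every $U$ by $UO^\top$ and $\phi$ by $O\phi$, keeping the compressor's internal randomness. This preserves the law of the shared randomness.

By induction, each residual $e$ becomes $Oe$, while the compressor inputs, the coefficients and the stopping time are unchanged. Thus $c$ becomes $Oc$. The Gram matrix of $(\theta,c,\phi)$ is unchanged, and hence so is $(\lambda_1,\lambda_2)$. The output becomes $Oo$.

The conditional law of $o$ is therefore invariant under all orthogonal maps fixing $\theta$. These maps act transitively on the vectors with the prescribed norm and $\theta$-component, so $o$ is uniform on that set. The same is true of $u$. Hence $o$ and $u$ have the same law.

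*Moment bound.* Let $\psi_1=\langle\psi,\theta\rangle$ and $\psi_\perp=\psi-\psi_1\theta$. Then

$$\exp(a)=1+\frac{(\|v\|/\rho+\psi_1)^2}{\|\psi_\perp\|^2}.$$

The ratio $\psi_1^2/\|\psi_\perp\|^2$ is distributed as a ratio of independent $\chi^2_1$ and $\chi^2_{d-1}$ variables, so its mean is $1/(d-3)$. The radius of $\psi$ is independent of its direction, and $\mathbb E\|\psi\|^{-2}=d/(d-2)$. Therefore $\mathbb E\|\psi_\perp\|^{-2}=\frac d{d-2}\big(1+\frac1{d-3}\big)=\frac d{d-3}$. The cross term has mean zero by symmetry, so

$$\mathbb E\exp(a)=1+\frac{d\|v\|^2/\rho^2+1}{d-3}.$$

The claim follows from $d-3\ge d/4$. $\blacksquare$

### C.5 Proof of Theorem 4 and Corollary 1

The first lemma converts small inputs into a message count.

**Lemma 3.** *Suppose a link carries at most $M/k$ calls $\mathrm{Send}(\cdot,\log16)$ and $M$ calls $\mathrm{Smooth}(v_t,\rho)$, with adaptively chosen inputs. Let $\max\{1/k,1/d\}\le s\le1$ and $C\ge1$. Outside an event of probability at most $2e^{-\ell}$, the inequality $[v]^2\le Cs\rho^2$ implies that the link carries $O(CM\Lambda(s))$ messages.*

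*Proof.* Let $X_1,X_2,\dots$ be the gains of the successive messages, continued by independent copies after the last one. They are i.i.d. copies of $X$.

In a call of Send with accuracy $a$, the product of $1-X_j$ over all messages but the last exceeds $\exp(-a)$. Those gains therefore sum to at most $a$. Hence the variables $Y_j=\min\{X_j,s\}/s$ sum to at most $1+a/s$ over the whole call.

Let $a_t$ be the accuracy used in the $t$-th call of Smooth. Note that $\ell\le M/T\le Ms$. By Lemma 2 and (8), outside an event of probability at most $e^{-\ell}$,

$$\sum_ta_t\le\frac{4M[v]^2}{\rho^2}+\frac{4M}d+\ell .$$

If $[v]^2\le Cs\rho^2$, the right side is at most $(4C+5)Ms$. The anchor calls contribute at most $(M/k)(1+3/s)\le4M$ to $\sum_jY_j$. So the $Y_j$ of all messages sent sum to at most $W=(4C+10)M$.

The $Y_j$ lie in $[0,1]$ and have mean $1/\Lambda(s)$. Let $N=\lceil3W\Lambda(s)\rceil$, so that $\mathbb E\sum_{j\le N}Y_j\ge3W$. Chernoff's bound gives $\Pr(\sum_{j\le N}Y_j\le W)\le e^{-3W/8}\le e^{-\ell}$. Outside both events, fewer than $N$ messages are sent. $\blacksquare$

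The second lemma is deterministic. Extend $w$ by zero to $t\le0$. For $0\le j<J$, put

$$I_j=\{(j-1)k+1,\dots,(j+1)k\},\qquad V_j=\min_{c\in\mathbb R^d}\sum_{t\in I_j}\|w_t-c\| .$$

For sequences indexed by blocks, $[\cdot]$ averages over $0\le j<J$. Write $Dw_t=w_t-w_{t-1}$. Write $D^2A_j=A_j-2A_{j-1}+A_{j-2}$ for $j\ge1$, and $D^2A_0=0$. We repeatedly use the triangle inequality for $[\cdot]$, and the fact that delaying a sequence and padding it with zeros does not increase $[\cdot]$.

**Lemma 4.** *All block sequences below equal $x_0$ at the indices $-1$ and $0$.*

1. *$[y-\Phi(A)]\le[V]$ and $[D^2A]\le[V]$.*
2. *$[\Phi(z)-\Phi(z')]\le3[z-z']$ for any $z,z'$.*
3. *If $z$ is the encoding (6) of any sequence $A'$, then $[A'-z]\le[D^2A']$.*
4. *If $w=w'+w''$, with both parts zero for $t\le0$, then $[V]\le4k^2[Dw']+2k[w'']$.*

*Proof.* (1) For $jk<t\le(j+1)k$, both $y_t-\Phi_t(A)$ and $h_{(j+1)k}-2A_j+A_{j-1}$ are linear combinations of the $w_i$ with $i\in I_j$. In each, the coefficients lie in $[-1,1]$ and sum to zero. Both vectors therefore have norm at most $V_j$.

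(2) In block $j$, $\|\Phi_t(z)-\Phi_t(z')\|\le2\|z_j-z'_j\|+\|z_{j-1}-z'_{j-1}\|$.

(3) Let $e_j=A'_j-z_j$. The input to Send in (6) is $D^2A'_j+2e_{j-1}-e_{j-2}$, and the residual $e_j$ has at most a quarter of its norm. Thus $4[e]\le[D^2A']+3[e]$.

(4) Choosing $c=w'_{(j-1)k}$ gives $V_j\le2k\sum_{t\in I_j}\|Dw'_t\|+\sum_{t\in I_j}\|w''_t\|$. Each window has $2k$ elements, and each $t$ lies in at most two windows. By Cauchy–Schwarz, the window sums of $\|a_t\|$ have root mean square at most $2k[a]$, for any sequence $a$ that vanishes for $t\le0$. $\blacksquare$

We now use the two time scales. Split the step as $w_t=w'_t+w''_t$, where

$$w'_t=-\eta(m_t-p_t),\qquad w''_t=-2\eta p_t .$$

With $g_0=0$, the recursions read $Dm_t=g_{t-1}-m_t/T$ and $Dp_t=g_{t-1}-p_t/k$. The gradient cancels in the difference, so

$$Dw'_t=-\eta\Big(\frac{p_t}k-\frac{m_t}T\Big).$$

When (4) holds, $[Dw']\le2\eta\sqrt{8/k}$ and $[w'']\le2\eta\sqrt{8k}$. For every $1\le k\le T$, Lemma 4(4) gives

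$$[V]\le12\sqrt8\,\eta k^{3/2}\le3\delta\,(k/T)^{3/2}. \tag{13}$$

*Proof of Theorem 4.* By Lemma 2, the transmission (7) is exactly smoothing. So (3) and (4) hold with probability at least $1-e^{-\ell}$.

The choice $k=\lfloor T^{3/4}\rfloor$ gives $1/k\le s$ and $(k/T)^3\le T^{-3/4}\le s$. By Lemma 4(1)–(3) and (13), the inputs $v_t=y_t-\Phi_t(z)$ satisfy

$$[v]\le[y-\Phi(A)]+3[A-z]\le4[V]\le12\delta\sqrt s .$$

Apply Lemma 3 with $\rho=\delta/4$ and $C=48^2$. The total failure probability is at most $3e^{-\ell}=\alpha$. $\blacksquare$

*Proof of Corollary 1.* Apply Theorem 4 with accuracy $\epsilon/2$ and $\alpha=\epsilon/2$. If the message bound is about to be exceeded, stop and return $x_0$. Since $\|\nabla f(x)\|_\delta\le1$ everywhere, the output has expected stationarity measure at most $\epsilon$.

We have $\ell^2=O(1/\epsilon)$ and $\Delta/\delta\ge1$, so the first term of (2) dominates. Lemma 1 and $\omega\ge1/d$ give $\Lambda(s)\le4+\epsilon^{3/2}/\omega$. Multiplying by $M$ and restoring $G$ proves the bound. $\blacksquare$

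### C.6 Proof of Theorem 5

The transmission is exactly smoothing, as shown in C.2. Let $v_t=y_t-\Phi_t(A)$, and let $S_t$ be the number of nonzero coordinates of $Q_t(y_t)-Q_t(\Phi_t(A))$.

Condition on the past and on $r_t$. Coordinate $i$ is nonzero exactly when a boundary of the randomly shifted grid separates the two inputs. These events are independent and have probabilities at most $|v_{t,i}|/(2\gamma)$. The probabilities sum to at most $2d\|v_t\|/\delta$, so the conditional mean of $\exp(S_t)$ is at most $\exp(4d\|v_t\|/\delta)$.

By Theorem 1, (8), Lemma 4(1) and (13), with probability at least $1-2e^{-\ell}$ we have (3) and

$$\sum_tS_t\le12dM(k/T)^{3/2}+\ell .$$

The number of messages is at most $(M/k)\lceil d/K\rceil+M+\sum_tS_t/K$. For $k=\lfloor T^{3/5}\rfloor$, both $1/k$ and $(k/T)^{3/2}$ are $O(T^{-3/5})=O(\epsilon^{6/5})$. Since $\ell\le M$, the claim follows. $\blacksquare$

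### C.7 Proof of Theorem 6

**Stationarity.** By linearity, the averages of the local sequences follow Algorithm 1 with $g_t=\frac1n\sum_ig^i_t$. Apply Lemma 2 first to the workers and then to the server. Conditionally on the past and $r_t$,

$$x_t-y_t\ \overset{d}{=}\ \frac{\rho_1}n\sum_{i=1}^n\psi^i+\rho_2\psi^0,$$

where the $\psi^i$ are independent and uniform on the unit ball. This law is fixed, has a density, and is supported in $\mathbb B(0,\delta/4)$. The three bounds in (9) are preserved by averaging over workers. The proof of Theorem 1 therefore gives (3) with probability at least $1-e^{-\ell}$.

**Local paths.** The bounds (4) need not hold for individual workers, so we argue directly. Since $\exp(x)\le1+2x$ on $[0,1]$, we have $\mathbb E_t\exp(\|g^i_t\|^2/T)\le\exp(2/T)$. By (8) and $\ell\le M/T$, all workers satisfy $[g^i]\le2$ with probability at least $1-ne^{-\ell}$.

The recursion for $m^i$ gives $(1+1/T)[m^i]\le[m^i]+[g^i]$. Hence $[m^i]\le T[g^i]$ and $[Dm^i]\le2[g^i]\le4$. In the same way, $[Dp^i]\le4$. So $[Dw^i]\le8\eta$, and Lemma 4(4) with $w''=0$ yields

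$$[V^i]\le32\eta k^2\le\beta,\qquad\text{where }\beta=\frac{2\delta}{\sqrt T}.$$

**Uplinks.** We have $1/k\le s$ and $T^{-1/2}\le s$. By Lemma 4(1)–(3),

$$[y^i-\Phi(z^i)]^2\le16\beta^2=O(T^{-1/2}\rho_1^2)=O(s\rho_1^2).$$

**Downlink.** Averaging the local bounds gives $[y-\Phi(A)]\le\beta$, $[D^2A]\le\beta$ and $[A-\bar z]\le\beta$. Hence $[D^2\bar z]\le5\beta$, and Lemma 4(3) gives $[\bar z-z]\le5\beta$. By Lemma 4(2), $[y-\Phi(z)]\le\beta+3\cdot6\beta=19\beta$. Since $\|\tilde y_t-y_t\|\le\rho_1$,

$$[\tilde y-\Phi(z)]^2\le(\rho_1+19\beta)^2=O(T^{-1/2}\delta^2)=O(s\rho_2^2).$$

Apply Lemma 3 to each of the $n+1$ links. The total failure probability is at most $(1+n+2(n+1))e^{-\ell}=\alpha$. $\blacksquare$
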